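# TALLY: Minimax-Optimal Drift-Aware Bandits from Graph-Level Feedback Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive pruning of a proximity graph makes one decision per node, but it can be judged only by occasional measurements of the whole graph. Cheng et al. model this task as a drifting linear contextual bandit whose learner receives every node's reward at the end of each batch. We remove that assumption. Our learner sees only $M$ numbers: its cumulative reward at $M$ evaluation times.

We determine the minimax dynamic regret of this problem up to logarithmic factors. For $T$ decisions, dimension $d$, oblivious contexts and total drift $B\ge1$, it is

$$\tilde\Theta\Big(\min\Big\{T,\ d^{2/3}B^{1/3}T^{2/3}+\frac{dBT}{M}\Big\}\Big).$$

Thus about $d^{1/3}B^{2/3}T^{1/3}$ totals are as useful as all $T$ individual rewards, and fewer are not. Our algorithm, TALLY, attains this rate without knowing $B$. A polynomial-time variant loses a factor $\tilde O(\sqrt d)$.

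**Keywords:** Contextual Bandits, Aggregate Feedback, Dynamic Regret, Proximity Graph Pruning

## 1 Introduction

### 1.1 Background and Motivation

Proximity graphs for nearest neighbor search are pruned node by node. Cheng et al. [4] propose to choose each node's pruning parameters with a linear contextual bandit. They name three obstacles: workloads drift, nodes differ, and quality can be measured only through expensive graph-level statistics.

Their algorithm, BANCO, treats the third obstacle as a delay. After each batch it receives a separate reward for every node in that batch [4, Algorithm 1, line 11]. A graph-level measurement, however, returns one number and does not say which decisions produced it.

**Key Question 1.** *How many graph-level evaluations are needed to track a drifting reward model as well as one could with every individual reward?*

With a fixed action set, the learner can repeat one action between evaluations, and the total is then as informative as its terms. With changing contexts this is impossible. Independent exploration at different nodes cancels in the total, and the learner cannot plan a better combination because it has not yet seen the later contexts. Drift can also mask the signal that remains.

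**Key Question 2.** *How can decisions on contexts not yet seen be coordinated so that one total exposes an outdated model?*

### 1.2 Key Contributions

- **Minimax rate.** We prove upper and lower bounds that match, up to powers of $\log T$, in all of $T$, $B$, $M$ and $d$ (Theorems 1 and 2). The upper bound uses a random schedule drawn in advance and does not need $B$. For $B\ge1$, the lower bound holds even for fully adaptive schedules and known $B$.
- **Evaluation complexity.** The optimal full-feedback regret is reached at $M\approx d^{1/3}B^{2/3}T^{1/3}$ (Corollary 1). For fixed $d$ and $B$, this replaces $T$ observed rewards by about $T^{1/3}$ numbers.
- **Coordinated probes.** We give two online procedures that reveal, through a single total, whether a model is wrong on the contexts of a block. One is statistically optimal and the other runs in polynomial time.
- **A necessary assumption.** If contexts may react adversarially to the learner's actions, the $T^{2/3}$ rate requires a linear number of evaluations (Theorem 3).

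Section 2 discusses earlier work. Sections 3 and 4 fix notation and the model. Section 5 gives the algorithm, Section 6 its analysis, and Section 7 concludes. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Drifting Linear Bandits

Cheung et al. [5] prove the lower bound $\Omega(d^{2/3}B^{1/3}T^{2/3})$ when every reward is observed. Discounted optimism attains $\tilde O(d^{3/4}B^{1/4}T^{3/4})$ [17]. Wei and Luo [18] obtain the optimal exponents without knowing $B$, for a fixed action set. For changing action sets and known $B$, Hu et al. [13] obtain $\tilde O(d\sqrt T+d^{5/6}B^{1/3}T^{2/3})$, and they allow reactive contexts. All of these algorithms observe all $T$ rewards.

Cheng et al. [4] state the rate $\tilde O(d^{5/6}B^{1/3}T^{2/3})$ for batches of individual rewards. We do not use their analysis. Its Eq. (60) applies the elliptical potential bound to a matrix frozen during a batch, and that inequality fails when one unit feature is repeated throughout a long first batch.

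### 2.2 Limited Feedback

Han et al. [11] obtain $\tilde O(\sqrt{dT}+dT/M)$ with $M$ batches of individual rewards, few actions and no drift. Li and Li [14] study drifting $K$-armed bandits with $M$ queries of single rewards, where the rate is $T(KB/M)^{1/3}$. Aggregate feedback has been studied for multi-armed bandits [16] and for episodic control [7, 9, 15], where the arms or the transition law stay fixed. We know of no earlier guarantee for aggregate feedback with both drift and arbitrary contexts.

TALLY borrows several ideas:

- Accuracy levels come from SupLinUCB [6], and random tests at several time scales from [2, 18].
- The tracker is recursive least squares with a dead zone and a covariance floor, as in adaptive control [10]. Its analysis uses a determinant potential [1].
- The optimal probe uses fixed-share weights [12] and a commitment rule in the spirit of [3].
- The fast probe is inspired by $\ell_1$ Lewis weights [8].

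## 3 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and write $\|x\|_V^2=x^\top Vx$. We assume $T\ge2$ and put $\ell=\lceil\log_2T\rceil$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$ only.

Let $\nu$ be a finitely supported distribution on $\mathbb R^d$. We say that $\nu$ *covers* $v$ if, with probability at least $1/2$ over independent $v_1,\dots,v_{8d-1}\sim\nu$,

$$vv^\top\preceq\sum_i v_iv_i^\top. \tag{1}$$

**Lemma 1 (Covering).** *A vector drawn from $\nu$ is covered by $\nu$ with probability at least $1/2$. If $\nu$ covers $v$ and $0\le c\le|\langle v,y\rangle|$, then*

$$\mathbb E_{v'\sim\nu}\min\{\langle v',y\rangle^2,c^2\}\ge \frac{c^2}{16d}.$$

## 4 System Model and Problem Formulation

### 4.1 Pruning with Graph-Level Feedback

**Context and action.** Round $t$ processes one node. We identify each pruning configuration with its joint context–action feature vector. The learner therefore sees a finite nonempty set $\mathcal A_t\subset\mathbb B$ and picks $a_t\in\mathcal A_t$. It does not see future sets.

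**Reward.** As in [4], $r_t=\langle a_t,\theta_t\rangle+\eta_t$ with $\theta_t\in\mathbb B$. The noises $\eta_t$ are independent, centered and 1-sub-Gaussian, and are independent of the learner's random choices. The sequence $(\mathcal A_t,\theta_t)_{t\le T}$ is *oblivious*: it is arbitrary but fixed in advance. This fits a pruning pass whose features are computed on a snapshot of the graph.

**Feedback.** An *evaluation* after round $t$ returns the single number $r_1+\dots+r_t$. At most $M\ge1$ evaluations are allowed, and no other reward information is given. A schedule of evaluations is *pre-drawn* if it is chosen, possibly at random, before round 1.

### 4.2 Problem Formulation

The gap of an action is $\Delta_t(a)=\max_{b\in\mathcal A_t}\langle b-a,\theta_t\rangle\in[0,2]$. The goal is to minimize the dynamic regret

$$R_T=\mathbb E\sum_{t=1}^T\Delta_t(a_t).$$

The *variation* of an interval is the sum of $\|\theta_{t+1}-\theta_t\|$ over its consecutive rounds. We assume that $[T]$ has variation at most $B$. For any $v>0$, greedy cutting splits $[T]$ into at most $1+B/v$ intervals of variation at most $v$.

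## 5 Algorithm Design

### 5.1 Core Idea

TALLY runs a cascade of levels. Level $j$ aims to know the gaps to accuracy about $2^{-j}$ on average over a block of rounds.

**Costly feedback.** A level occasionally *probes* a block. It correlates its actions across the block so that a wrong estimate is likely to mispredict the block's total.

**Temporal drift.** Each misprediction raises an *alarm*. The total alarm score is bounded in terms of the drift, and the probing rate grows with the observed score. This removes the need to know $B$.

**Spatial heterogeneity.** In unprobed blocks, each level corrects the previous level's gap estimates node by node, within a fixed allowance. A correct level can repair a few large errors or many small ones, while a wrong level can do little harm.

### 5.2 Algorithm Details

**Initialization.** Put $\kappa=144\sqrt d$ for TALLY and $\kappa=300\,d\,\ell^{3/2}$ for the fast variant TALLY-F. Set

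$$D=d\ell,\qquad \lambda=\frac1{24\ell},\qquad n_0=\lceil6\kappa^2\ell\rceil.$$

If $T\le n_0$, play arbitrarily. Otherwise let $J\le\ell$ be the least integer with $4^Jn_0\ge T$. Level $j\in\{1,\dots,J\}$ uses

$$n=4^jn_0,\qquad \delta=2^{-j},\qquad \epsilon=\frac\delta\kappa,\qquad N=\Big\lceil \frac Tn\Big\rceil,\qquad \bar p=\min\Big\{1,\frac M{4JN}\Big\}.$$

We add a subscript $j$ only when needed. Note that $n<4T$ and $n\epsilon^2\ge6\ell$.

Level $j$ cuts $[T]$ into $N$ consecutive *blocks* of length $n$, the last possibly shorter. It keeps a *tracker* $(w,V,Q)$, initially $(0,I/T,0)$, and a total alarm score $Z$, initially $0$.

> **Algorithm 1: TALLY**
>
> 1. Give every block of every level an independent uniform label $U\in[0,1]$. A block is a *candidate* if $U\le\bar p$. Schedule evaluations just before and at the end of every candidate. If there are more than $M/2$ candidates, never evaluate and play arbitrarily instead.
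> 2. When a block begins, declare it *probed* if $U\le p:=\min\{\bar p,\sqrt{(D+Z)/N}\}$.
> 3. *Stage I.* In round $t$, start with the function $g\equiv0$ on $\mathcal A_t$ and visit levels $1,2,\dots,J$ in order. If a level's current block is probed, its probe chooses $a_t$ and the round ends. Otherwise the level refines $g$ and passes it on. After level $J$, play a minimizer of $g$.
> 4. *Stage II.* When a block ends, update that level's weights (TALLY only). Then, if the block was probed, update its tracker and $Z$.

A round is *visible* to a level if it reaches that level in Step 3. **Sums of rewards, features and errors over a block always run over its visible rounds.** Ties are broken by fixed rules.

For a visible round, let $g_t\ge0$ be the function that the level receives, and let $\bar g_t=g_t-\min g_t$. The *default action* is a minimizer of $g_t$. Define

$$E_t(v)=\max_{a,b\in\mathcal A_t}\big\{\langle a-b,v\rangle-\lambda(\bar g_t(a)+\bar g_t(b))\big\}. \tag{2}$$

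This function is nonnegative and 2-Lipschitz. It measures how much a parameter error $v$ matters among the actions that still look good.

#### Stage I: Decision Making

**Refinement.** Let $\hat g(a)=\max_b\langle b-a,w\rangle$ and $\mu=(6j-3)\lambda$. The *target* of $a$ is the interval $[(1-\mu)\hat g(a),(1+\mu)\hat g(a)]$. Let $c_t$ be the largest distance from any $g_t(a)$ to its target.

Each block has an allowance of $36\ell\delta n$. In round $t$, spend $c_t'=\min\{c_t,\text{remaining allowance}\}$. Move every $g_t(a)$ toward its target by $c_t'$, stopping on arrival.

**Probe of TALLY.** The level keeps a distribution $q$, initially uniform, on a $(\delta/8)$-net $\mathcal N\subset\mathbb B$ with $|\mathcal N|\le(17/\delta)^d\le T^d$. For a hypothesis $u\in\mathcal N$, let $(a_t^+(u),a_t^-(u))$ attain $E_t(u-w)$. Its *claim* is

$$\phi_t(u)=\langle a_t^+(u)-a_t^-(u),u-w\rangle=E_t(u-w)+\lambda\big(\bar g_t(a_t^+(u))+\bar g_t(a_t^-(u))\big). \tag{3}$$

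The probe proceeds as follows.

1. Draw $k\in\{0,\dots,\ell-1\}$, $i\in\{0,\dots,\ell\}$ and a sign $\sigma$, uniformly and independently. Draw $2^i$ independent hypotheses from $q$.
2. Wait for the first visible round in which some drawn $u$ has accumulated claim at least $k\delta n$ in the block.
3. Starting with that round, play $a_t^\sigma(u)$. Stop after the round in which the claims collected since this start reach $\delta n$.
4. In all other visible rounds of the block, play the default action.

**Probe of TALLY-F.** Draw one vector $G\sim N(0,I)$ for the block and set $L=2I$. In each visible round:

1. Choose $(a_t^+,a_t^-)$ to maximize $\|L^{-1}(a-b)\|-\frac{2D\lambda}{\delta n}(\bar g_t(a)+\bar g_t(b))$.
2. Put $b_t=a_t^+-a_t^-$, $\omega_t=\|L^{-1}b_t\|$ and $h_t=L^{-1}b_t/\omega_t$, with $h_t=0$ if $b_t=0$. Update $L\leftarrow L+b_th_t^\top$.
3. Let $m_t$ be $\langle h_t,G\rangle/(4\sqrt\ell)$ clipped to $[-1,1]$. Play $a_t^\pm$ with probability $(1\pm m_t)/2$.

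#### Stage II: Updates

Call a vector $x$ *wide* if $x^\top V^{-1}x>3$.

**Weights.** This update uses the block's contexts and none of its rewards. Let $H_k=\{u:\sum_t\phi_t(u)\ge k\delta n\}$. We define a set $C\subseteq\mathcal N$ of hypotheses that the probe tests well.

If $q(H_\ell)<2^{-\ell}$, put $C=\emptyset$. Otherwise let $k<\ell$ be the least index with $q(H_{k+1})\ge q(H_k)/2$. It exists because $q(H_0)=1$.

For $u\in H_{k+1}$, let $x^\pm(u)$ be the value of $\frac1n\sum_ta_t$ for a probe that uses this $k$, follows $u$ and has sign $\pm$. Put $v(u)=x^+(u)-x^-(u)$. Let $H'$ consist of the $u\in H_{k+1}$ for which neither $x^+(u)$ nor $x^-(u)$ is wide.

- If $q(H')\le q(H_{k+1})/2$, put $C=H_{k+1}$.
- Otherwise let $\nu$ be the law of $v(u')$ for $u'\sim q(\cdot\mid H')$, and put $C=\{u\in H':\nu\text{ covers }v(u)\}$.

Multiply each $q(u)$ by $1+\frac18\mathbf 1\{u\in H_\ell\}-\frac12\mathbf 1\{u\in C\}$ and normalize. Then mix in the uniform distribution with weight $1/T$.

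**Tracker.** After a probed block, form

$$x=\frac1n\sum_ta_t,\qquad y=\frac1n\sum_tr_t,\qquad \psi=y-\langle x,w\rangle.$$

The evaluations determine $y$, because the invisible rounds are a disjoint union of probed blocks of earlier levels, whose totals can be subtracted. The alarm score is

$$z=\begin{cases}1&\text{if }x\text{ is wide},\\ \min\{\psi^2/\epsilon^2,D\}&\text{if }x\text{ is not wide and }|\psi|>4\epsilon,\\ 0&\text{otherwise.}\end{cases}$$

Add $z$ to $Z$. If $z>0$, do the following.

1. Set $w\leftarrow w+(V+xx^\top)^{-1}x\psi$.
2. If $x$ is wide, replace $V$ by $V+xx^\top$ with its eigenvalues capped at 1. Otherwise add $\psi^2$ to $Q$.
3. Project $w$ onto $\mathbb B$ in the norm $\|\cdot\|_V$.
4. If $Q>90D\epsilon^2$, reset $(w,V,Q)$ to $(0,I/T,0)$.

### 5.3 Complexity Analysis

Both variants use a pre-drawn schedule of at most $M$ evaluations. Let $K=\max_t|\mathcal A_t|$.

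TALLY-F maintains $L^{-1}$ by rank-one updates, so it takes $O(\ell(K^2d+Kd^2))$ arithmetic operations per round. Each probe adds one eigendecomposition and one projection onto a ball.

TALLY enumerates the net and the tuples in (1), which takes time $K^2T^{O(d^2)}$. This is polynomial only for fixed $d$.

## 6 Theoretical Analysis

Section 6.1 analyzes one level, Section 6.2 combines the levels, and Section 6.3 gives lower bounds. Until the proof of Theorem 1, we ignore the fallback in Step 1 of Algorithm 1.

### 6.1 Alarm Analysis

Fix a level $j$. Condition on all the noise and on all random choices of levels $1,\dots,j-1$. No level uses anything produced by a later level, so the visible rounds and the functions $g_t$ of level $j$ are now fixed.

Cut $[T]$ into $S\le1+B/(\sqrt d\,\epsilon)$ *segments* of variation at most $\sqrt d\,\epsilon$.

**Proposition 1 (Few Alarms).** *If $|\sum_t\eta_t|\le\epsilon n$ in every block of the level, then $Z\le92DS$ at all times.*

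Call a block *bad* if $\sum_tE_t(\theta_t-w)>2\ell\delta n$. Call it *exposed* if, given the level's past and given that the block is probed, its expected alarm score is at least $c_0/\ell^2$. Here $c_0>0$ is a small absolute constant. Let $\mathrm{Bad}_j$, $\mathrm{Exposed}_j$ and $\mathrm{Probed}_j$ count the blocks of each kind.

**Proposition 2 (Errors Raise Alarms).** *Both probes have the following properties.*

*(a) In each probed block, $\sum_t\bar g_t(a_t)\le\delta n/\lambda$ after omitting at most one round.*

*(b) $\mathrm{Bad}_j\le9\,\mathrm{Exposed}_j+O(DS)$.*

The proofs are in Appendices A.2 and A.3. Proposition 2 answers Key Question 2.

### 6.2 Regret Analysis

The next result shows that a failure at level $j$ costs only about $\delta_j$ per round.

**Proposition 3 (Regret Decomposition).** *On every run,*

$$\sum_{t=1}^T\Delta_t(a_t)\le O(\ell^2)\sum_{j=1}^J\delta_jn_j\,(1+\mathrm{Probed}_j+\mathrm{Bad}_j).$$

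Define

$$\Gamma=d\sqrt T+d^{2/3}B^{1/3}T^{2/3}+\frac{d(1+B)T}{M}.$$

**Theorem 1 (Regret Bound).** *For all $d,M\ge1$, $T\ge2$ and $B\ge0$, TALLY has $R_T=\tilde O(\Gamma)$ and TALLY-F has $R_T=\tilde O(\sqrt d\,\Gamma)$. Neither algorithm uses $B$.*

The proofs are in Appendices A.4 and A.5.

### 6.3 Lower Bounds

**Theorem 2 (Matching Lower Bound).** *There is an absolute constant $c>0$ with the following property. For every learner, even one that knows $B$ and schedules its evaluations adaptively, some instance has*

$$R_T\ge c\min\Big\{T,\ d\sqrt T+d^{2/3}B^{1/3}T^{2/3}+\frac{dBT}M\Big\}.$$

*If the schedule is pre-drawn, some instance has $R_T\ge c\min\{T,\Gamma\}$.*

The first two terms of the sum are the known full-feedback bounds [5]. Appendix A.6 proves all terms together, using action sets of size $2^{O(d)}$.

**Corollary 1 (Minimax Rate and Evaluation Complexity).** *Over pre-drawn schedules, the minimax regret is $\tilde\Theta(\min\{T,\Gamma\})$ for all $B\ge0$. For $B\ge1$, the minimax regret over all schedules is*

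$$\tilde\Theta\big(\min\{T,\ d^{2/3}B^{1/3}T^{2/3}(1+M^\star/M)\}\big),\qquad M^\star=d^{1/3}B^{2/3}T^{1/3}.$$

This follows from Theorems 1 and 2, the trivial bound $R_T\le2T$, and $\min\{T,d\sqrt T\}\le d^{2/3}T^{2/3}$. It answers Key Question 1.

Finally, obliviousness of the contexts cannot be dropped.

**Theorem 3 (Reactive Contexts).** *If $\mathcal A_t$ may depend on $a_{t-1}$, then for every learner some instance has $R_T\ge c\,T\min\{1,(d^2B/M)^{1/3}\}$, where $c>0$ is an absolute constant.*

## 7 Conclusion

In the linear model of adaptive pruning, per-node rewards are unnecessary. About $M^\star$ graph-level totals give the optimal full-feedback regret, and below that budget the regret grows as $dBT/M$ until it becomes linear.

The results assume additive rewards, oblivious contexts and freedom to randomize the evaluation times. Two questions remain open: whether polynomial time must cost a factor in $d$, and whether equally spaced evaluations achieve the same rate.

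## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[2] P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT 2019.

[3] B. Awerbuch, Y. Azar, A. Fiat, T. Leighton. Making commitments in the face of uncertainty: How to pick a winner almost every time. STOC 1996.

[4] J. Cheng, X. Dai, N. Ding, J. C. S. Lui, J. Huang. BANCO: Drift-aware batched bandits for adaptive proximity graph pruning. WWW 2026.

[5] W. C. Cheung, D. Simchi-Levi, R. Zhu. Hedging the drift: Learning to optimize under non-stationarity. Management Science, 2022.

[6] W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS 2011.

[7] A. Cohen, H. Kaplan, T. Koren, Y. Mansour. Online Markov decision processes with aggregate bandit feedback. COLT 2021.

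[8] M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.

[9] Y. Efroni, N. Merlis, S. Mannor. Reinforcement learning with trajectory feedback. AAAI 2021.

[10] G. C. Goodwin, K. S. Sin. *Adaptive Filtering Prediction and Control.* Prentice-Hall, 1984.

[11] Y. Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.

[12] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[13] Z. Hu, Y. Yao, J. Zhang, Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891.

[14] S. Li, J. Li. Constrained feedback learning for non-stationary multi-armed bandits. NeurIPS 2025.

[15] H. Liu, C.-Y. Wei, H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.

[16] C. Pike-Burke, S. Agrawal, C. Szepesvári, S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. ICML 2018.

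[17] J. Wang, P. Zhao, Z.-H. Zhou. Revisiting weighted strategy for non-stationary parametric bandits and MDPs. arXiv:2601.01069.

[18] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT 2021.

## A Proof

Throughout, $\vartheta$ denotes the parameter in the first round of the block under discussion.

### A.1 Proof of Lemma 1

Draw $v_0,\dots,v_{8d-1}$ independently from $\nu$, and let $\Sigma=\sum_iv_iv_i^\top$. The leverages $v_i^\top\Sigma^+v_i$ are exchangeable and sum to at most $d$. By Markov's inequality, $v_0^\top\Sigma^+v_0\le1/2$ with probability at least $3/4$. In that case $v_0v_0^\top\preceq\Sigma/2$, which is (1) for $v_0$.

An uncovered $v_0$ violates (1) with conditional probability above $1/2$. Hence uncovered vectors have mass at most $1/2$.

For the second claim, (1) implies $\sum_i\langle v_i,y\rangle^2\ge c^2$, and so $\sum_i\min\{\langle v_i,y\rangle^2,c^2\}\ge c^2$. This happens with probability at least $1/2$. Taking expectations gives the claim. □

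### A.2 Proof of Proposition 1

A *phase* is the sequence of probed blocks between two resets, including the block that triggers the closing reset.

**Step 1: Score within a phase.** We always have $V\preceq I$. Adding $xx^\top$ for a wide $x$ multiplies $\det V$ by more than 4. Since $V+xx^\top\preceq I+xx^\top$ and $\|x\|\le1$, at most one eigenvalue exceeds 1, and it is at most 2. Capping therefore loses at most a factor 2.

The determinant starts at $T^{-d}$ and stays at most 1, so a phase has at most $D$ wide observations. Its other alarms contribute at most $90D$ before a reset is triggered, and the triggering one contributes at most $D$. A phase thus scores at most $92D$.

**Step 2: One update.** Let $\Psi=\|\vartheta-w\|_V^2+Q/8$. In a block of variation $s$, the error $\zeta=y-\langle x,\vartheta\rangle$ satisfies $|\zeta|\le\epsilon+s$. With $w'=w+(V+xx^\top)^{-1}x\psi$, completing the square gives

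$$\|\vartheta-w'\|^2_{V+xx^\top}=\|\vartheta-w\|_V^2+\zeta^2-\frac{\psi^2}{1+x^\top V^{-1}x}.$$

The new matrix is at most $V+xx^\top$, and projection does not increase the distance to $\vartheta\in\mathbb B$. So a wide alarm raises $\Psi$ by at most $2\epsilon^2+2s^2$. Any other alarm has $\psi^2>16\epsilon^2$, and raises $\Psi$ by at most

$$2\epsilon^2+2s^2-\psi^2/4+\psi^2/8\le2s^2.$$

Since $V\preceq I$, moving $\vartheta$ by a distance $h$ raises $\sqrt\Psi$ by at most $h$.

**Step 3: Counting phases.** Suppose all blocks of a phase lie in one segment. Initially $\Psi\le1/T\le\epsilon^2$. The additive increases total at most $2D\epsilon^2+2d\epsilon^2$, and $\vartheta$ moves by at most $\sqrt d\,\epsilon$ in total.

For nonnegative $A,a,h$ we have $\sqrt{(\sqrt A+h)^2+a}\le\sqrt{A+a}+h$. By induction, $\sqrt\Psi\le(\sqrt5+1)\sqrt D\,\epsilon$ throughout the phase. Hence $Q\le8\Psi<90D\epsilon^2$, and no reset occurs.

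Every phase that ends in a reset therefore spans a boundary between segments. Phases occupy disjoint time intervals, so there are at most $S$ of them. □

### A.3 Proof of Proposition 2

Call a block *calm* if it lies in one segment and has variation at most $\epsilon$. At most $(1+\sqrt d)S$ blocks are not calm.

#### The probe of TALLY

Before the last round in which $u$ is followed, its collected claims total less than $\delta n$. Default actions have $\bar g_t=0$. So (3) gives part (a).

For part (b), fix a segment. Its variation is at most $\delta/144$, so some $u\in\mathcal N$ is within $\delta/4$ of all its parameters.

**Step 1: Bad blocks promote $u$.** In a bad block inside the segment, (3) and the Lipschitz property of $E_t$ give $\sum_t\phi_t(u)\ge2\ell\delta n-\delta n/2$. Hence $u\in H_\ell$.

If $q(H_\ell)\ge2^{-\ell}$, then Lemma 1 and the definition of $C$ give $q(C)\ge q(H_{k+1})/4\ge q(H_\ell)/4$. Otherwise $q(H_\ell)<1/T$. In both cases the normalizer of the weight update is at most $1+1/T$. Each block therefore raises $\ln q(u)$ by at least

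$$\tfrac19\mathbf 1\{u\in H_\ell\}-\mathbf 1\{u\in C\}-3/T.$$

We always have $T^{-d-1}\le q(u)\le1$. Summing over the blocks inside the segment gives

$$\#\{\text{bad blocks}\}\le9\,\#\{\text{blocks with }u\in C\}+O(D).$$

It remains to show that every calm block of the segment with $u\in C$ is exposed.

**Step 2: Which hypothesis is followed.** Take the index $k$ used to define $C$. Since $q(H_k)\ge2^{-\ell}$, some $i\le\ell$ has $2^iq(H_k)\in(1/2,1]$. For this $i$, exactly one of the $2^i$ draws lies in $H_k$ with probability

$$2^iq(H_k)\,(1-q(H_k))^{2^i-1}\ge1/6.$$

That draw has law $q(\cdot\mid H_k)$, and the probe follows it. Recall that $q(H_{k+1})\ge q(H_k)/2$. So, for each $u'\in H_{k+1}$ and each sign, the probe uses $k$ and follows $u'$ with that sign with probability at least

$$\frac{q(u'\mid H_{k+1})}{24\,\ell(\ell+1)}. \tag{4}$$

If $q(H')\le q(H_{k+1})/2$, the observation is therefore wide with probability $\Omega(\ell^{-2})$, and the block is exposed.

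**Step 3: The remaining case.** Now $\nu$ covers $v(u)$. The claims of $u$ before its starting round total at most $k\delta n$. Since $u\in H_{k+1}$, following $u$ collects claims of at least $\delta n$, that is, $\langle v(u),u-w\rangle\ge\delta$. As $\|v(u)\|\le2$, we get $\langle v(u),\vartheta-w\rangle\ge\delta/2$.

For $u'\sim q(\cdot\mid H')$, put

$$\omega=|\langle v(u'),\vartheta-w\rangle|,\qquad W=\min\{\omega^2,\delta^2/4\}/\epsilon^2.$$

Since $\delta^2/(4\epsilon^2)=5184d$, Lemma 1 gives $\mathbb EW\ge324$.

The two signs share the same noise and the same default rounds. Because the block is calm, their residuals satisfy $|\psi^+-\psi^-|\ge\omega-2\epsilon$. If $\omega\ge12\epsilon$, one residual has size at least $5\omega/12>4\epsilon$. Neither observation is wide, so that sign scores at least

$$\min\{\omega^2/(6\epsilon^2),d\}\ge W/5184.$$

If $\omega<12\epsilon$, then $W<144$. In all cases the better sign scores at least $(W-144)/5184$, which has mean at least $180/5184$. By (4) and $q(H')>q(H_{k+1})/2$, the block is exposed. Summing over segments proves (b).

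#### The probe of TALLY-F

**Step 1: Cost.** The update can be written $L\leftarrow L(I+\omega_th_th_t^\top)$. Hence $LL^\top$ only increases, and $\det L$ is multiplied by $1+\omega_t$.

Since $LL^\top\succeq4I$, we have $\omega_t\le1$. Since $\|L\|_{\rm op}\le2+2T$,

$$\sum_t\omega_t\le\sum_t\log_2(1+\omega_t)\le d\log_2(1+T)\le2D.$$

The maximum defining $(a_t^+,a_t^-)$ is nonnegative, so $\bar g_t(a_t)\le\omega_t\delta n/(2D\lambda)$. This proves (a).

**Step 2: Signal.** Consider a calm bad block. Then $\sum_tE_t(\vartheta-w)\ge2\ell\delta n-2\epsilon n\ge\delta n$. Let $L_*$ be the final matrix, and put $\Lambda=\|L_*^\top(\vartheta-w)\|$.

Suppose that $\Lambda<\delta n/(2D)$. In each round and for all $a,b$, Cauchy–Schwarz and the choice of the pair give

$$\langle a-b,\vartheta-w\rangle\le \Lambda\|L^{-1}(a-b)\|\le \Lambda\omega_t+\lambda(\bar g_t(a)+\bar g_t(b)).$$

Then $\sum_tE_t(\vartheta-w)\le2D\Lambda<\delta n$, a contradiction. So $\Lambda\ge\delta n/(2D)=150\sqrt\ell\,n\epsilon$.

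Let $f=\sum_th_t\langle b_t,\theta_t-w\rangle$. We have $\sum_th_tb_t^\top=(L_*-2I)^\top$, $\|\vartheta-w\|\le2$ and $n\epsilon\ge1$. Therefore

$$\|f\|\ge\Lambda-4-2n\epsilon\ge144\sqrt\ell\,n\epsilon.$$

**Step 3: Detection.** The pairs and the vectors $h_t$ do not depend on $G$. Some $m_t$ is clipped with probability at most $2T\exp(-8\ell)<0.01$. When none is clipped,

$$\mathbb E[n\psi\mid G]=A+\frac{\langle f,G\rangle}{8\sqrt\ell}$$

for a constant $A$. The right side is Gaussian with standard deviation at least $18n\epsilon$. It lies in $[-7n\epsilon,7n\epsilon]$ with probability at most $1/3$.

Given $G$, the variance of $n\psi$ is at most $4n$. By Chebyshev's inequality and $n\epsilon^2\ge6$, a deviation of $3n\epsilon$ has probability below $0.08$.

So with probability at least $1/2$ we have $|\psi|>4\epsilon$, and then $z\ge1$. Every calm bad block is exposed, which proves (b). □

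### A.4 Proof of Proposition 3

Let $g_{j,t}$ be the function that level $j$ passes on, with $g_{0,t}\equiv0$. Define its error by

$$e_{j,t}=\max_a\{|g_{j,t}(a)-\Delta_t(a)|-6j\lambda\,\Delta_t(a)\}.$$

Taking $a$ optimal shows that $0\le\min g_{j,t}\le e_{j,t}$. Since $6j\lambda\le1/4$,

$$\Delta_t(a)\le2\big(g_{j,t}(a)-\min g_{j,t}\big)+4e_{j,t}. \tag{5}$$

**Step 1: One round.** Suppose level $j$ refines in round $t$. Write $e=e_{j-1,t}$ and $F=F_t=E_t(\theta_t-w)+2\lambda e$. Since $\bar g_t\le g_t\le e+\frac32\Delta_t$, definition (2) gives

$$|\langle a-b,\theta_t-w\rangle|\le F+\tfrac32\lambda(\Delta_t(a)+\Delta_t(b))\quad\text{for all }a,b.$$

Let $a^*$ and $\hat a$ be optimal for $\theta_t$ and $w$ respectively. Then $\Delta_t(\hat a)\le\langle a^*-\hat a,\theta_t-w\rangle$, so $\Delta_t(\hat a)\le2F$. Moreover,

$$\langle a^*-a,w-\theta_t\rangle\le\hat g(a)-\Delta_t(a)\le\langle\hat a-a,w-\theta_t\rangle.$$

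Hence $|\hat g-\Delta_t|\le2F+2\lambda\Delta_t$. As $\mu\le1/2$, also $|\mu\hat g-\mu\Delta_t|\le F+\lambda\Delta_t$.

Because $\mu=(6j-3)\lambda$, these two bounds have the following consequences.

- We have $|g_t-\hat g|-\mu\hat g\le e+3F$.
- Every point in the target of $a$ is within $3F+6j\lambda\Delta_t(a)$ of $\Delta_t(a)$.

Each value moves by at most $c_t'$ and ends within $c_t-c_t'$ of its target. Therefore

$$c_t\le e+3F,\qquad e_{j,t}\le3F+(c_t-c_t'),\qquad e_{j,t}\le e+c_t'. \tag{6}$$

**Step 2: One block.** Put $\beta_j=12\ell\,2^{-j}$, so that the allowance is $3\beta_jn_j$. The *excess* of a level-$j$ block is $(\sum_te_{j,t}-\beta_jn_j)_+$, where the sum runs over the rounds it passes on. Probed blocks have no excess.

Let $X_j$ be the total excess of level $j$. Using blocks of length $n_0$ at level 0, we have $X_0=0$ because $e_{0,t}\le2$.

Consider a level-$j$ block whose sub-blocks at level $j-1$ have total excess $Y$. There are at most four sub-blocks, so

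$$\sum_te_{j-1,t}\le2\beta n+Y. \tag{7}$$

Suppose the block is unprobed and not bad. Since $12\lambda\le1/2$,

$$3\sum_tF_t\le6\ell\delta n+6\lambda(2\beta n+Y)\le\beta n+6\lambda Y.$$

By (6) and (7),

$$\sum_t(c_t-c_t')=\Big(\sum_tc_t-3\beta n\Big)_+\le(1+6\lambda)Y.$$

So by (6) its excess is at most $(1+12\lambda)Y$.

If the block is unprobed and bad, the last inequality of (6) bounds its excess by $Y+4\beta n$. Thus

$$X_j\le(1+12\lambda)X_{j-1}+4\beta_jn_j\mathrm{Bad}_j.$$

Since $(1+12\lambda)^J\le2$, every $X_j$ is at most $8\sum_i\beta_in_i\mathrm{Bad}_i$.

**Step 3: Summation.** By (5), (7) and Proposition 2(a), the visible rounds of a probed block cost at most

$$2+2\delta n/\lambda+8\beta n+4Y=O(\ell\delta n)+4Y.$$

Level $J$ has a single block, so by (5) the rounds that pass all levels cost at most $4(\beta_Jn_J+X_J)$. The total is at most

$$O(\ell)\sum_j\delta_jn_j(1+\mathrm{Probed}_j)+4\sum_jX_j.$$

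Step 2 and $J\le\ell$ complete the proof. □

### A.5 Proof of Theorem 1

If $T\le n_0$, the regret is at most $2\sqrt{n_0T}=\tilde O(\kappa\sqrt T)$, which suffices. Assume $T>n_0$.

**Step 1: Rare events.** The number of candidates is a sum of independent indicators, with mean and variance at most $M/4$. The fallback therefore has probability at most $4/M$ and adds at most $8T/M$ to the regret. It suffices to analyze the algorithm without it.

Whether round $t$ is visible to a level depends only on the learner's random choices and on noise before round $t$. The noise sum of a block is thus sub-Gaussian with variance proxy $n$. It exceeds $\epsilon n$ in size with probability at most $2\exp(-3\ell)$.

By a union bound, failure of the hypothesis of Proposition 1 adds $O(1)$ to the expected block counts of a level. That hypothesis is decided by the conditioning of Section 6.1, and we now assume it.

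**Step 2: One level.** Let $\bar Z=92DS$. For block $m$, let $p_m$ be its probing probability and $Z_m$ the score before it. Let $z_m$ be its own score, with $z_m=0$ if it is unprobed. Proposition 1 gives

$$\mathbb E\,\mathrm{Probed}_j=\mathbb E\sum_mp_m\le\sqrt{N(D+\bar Z)}.$$

Since $z_m\le D$, we have $D+Z_m\ge Z_{m+1}$. Hence

$$\sum_m\frac{z_m}{p_m}\le\frac{\bar Z}{\bar p}+\sqrt N\sum_m\frac{z_m}{\sqrt{D+Z_m}}\le\bar Z\Big(1+\frac{4JN}M\Big)+2\sqrt{N\bar Z}.$$

A block's label is independent of the level's past. So an exposed block satisfies $\mathbb E[z_m/p_m\mid\text{past}]\ge c_0/\ell^2$. Proposition 2(b) now gives

$$\mathbb E[1+\mathrm{Probed}_j+\mathrm{Bad}_j]=\tilde O\big(\sqrt{NdS}+dS+dSN/M\big).$$

The left side is also at most $3N$, and $\min\{N,dS\}\le\sqrt{NdS}$. It is therefore $\tilde O(\min\{N,\sqrt{NdS}\}+dSN/M)$.

**Step 3: All levels.** We have $nN\le5T$ and $\delta\sqrt n=\sqrt{n_0}=\tilde O(\kappa)$. In Proposition 3, level $j$ thus contributes

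$$\tilde O\big(\min\{\delta T,\ \kappa\sqrt{dST}\}+\delta\,dS\,T/M\big).$$

Put $\gamma=\kappa/\sqrt d\ge1$, so that $S\le1+\gamma B/\delta$. The last term is at most $\gamma d(1+B)T/M$. Using $\min\{a,b\}\le a^{1/3}b^{2/3}$, the minimum is at most

$$\gamma d\sqrt T+\min\big\{\delta T,\ \gamma^{3/2}d\sqrt{BT/\delta}\big\}\le\gamma d\sqrt T+\gamma\,d^{2/3}B^{1/3}T^{2/3}.$$

Summing over at most $\ell$ levels gives $R_T=\tilde O(\gamma\Gamma)$. Finally, $\gamma=144$ for TALLY and $\gamma=\tilde O(\sqrt d)$ for TALLY-F. □

### A.6 Proof of Theorem 2

Use standard Gaussian noise. Let $\mathcal A$ be a net of the unit sphere with $\max_{a\in\mathcal A}\langle a,\theta\rangle\ge0.9\|\theta\|$ for all $\theta$. Fix $0<\rho\le1/20$.

An *epoch* consists of $n$ rounds with action set $\mathcal A$ and one fresh parameter $\theta\sim N(0,\rho^2I/d)$. The parameter is replaced by $0$ if $\|\theta\|>20\rho$.

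**Step 1: One epoch.** Let $k$ be the number of evaluations in the epoch. We claim that its expected regret is at least

$$n\rho\Big(0.6-\sqrt{\min\{n\rho^2/d^2,\ \mathbb Ek/d+1/400\}}\Big). \tag{8}$$

First omit the truncation. Condition on the learner's random seed and on everything before the epoch. Each evaluation then reveals $\langle x,\theta\rangle+N(0,m)$. Here $m$ is the number of rounds since the previous evaluation or the start of the epoch, and $x$ is the sum of their actions.

Both $x$ and $m$ are determined by earlier observations. So the posterior stays Gaussian, with covariance $P\preceq\rho^2I/d$. Since $\|x\|\le m$, an evaluation lowers $\operatorname{tr}P$ by

$$\frac{\|Px\|^2}{m+x^\top Px}\le\min\Big\{\frac{\rho^2}d,\ \frac{m\rho^4}{d^2}\Big\}.$$

In every round, the posterior mean $\hat\theta$ therefore satisfies

$$\mathbb E\|\hat\theta\|^2=\rho^2-\mathbb E\operatorname{tr}P\le\rho^2\min\big\{n\rho^2/d^2,\ \mathbb E\min\{1,k/d\}\big\}.$$

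The learner's expected reward in that round is at most $(\mathbb E\|\hat\theta\|^2)^{1/2}$. The optimal expected reward is at least $0.9\,\mathbb E\|\theta\|_1/\sqrt d>0.7\rho$.

Now couple the truncated and untruncated epochs. They coincide unless $\|\theta\|>20\rho$, which has probability at most $1/400$. That event contributes at most

$$2n\,\mathbb E\big[\|\theta\|\mathbf 1\{\|\theta\|>20\rho\}\big]\le0.1\,n\rho$$

to the regret. This proves (8).

**Step 2: Adaptive schedules.** Use $S=\min\{T,1+\lfloor B/(40\rho)\rfloor\}$ epochs of length $n=\lfloor T/S\rfloor$. Keep the last parameter in any leftover rounds. The variation is at most $40\rho(S-1)\le B$.

Sum (8) over the epochs, using concavity of the square root and $Sn\ge T/2$. The regret is at least $\rho T/20$ whenever $n\rho^2\le d^2/4$ or $M\le Sd/5$.

If $S=T$, the first condition holds. Otherwise $S\ge\max\{1,B/(40\rho)\}$, and one of the two conditions holds for

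$$\rho=\min\Big\{\frac1{20},\ \max\Big\{\frac d{2\sqrt T},\ \Big(\frac{d^2B}{160T}\Big)^{1/3},\ \frac{dB}{200M}\Big\}\Big\}.$$

Some fixed parameter sequence attains at least the average regret. This proves the first claim.

**Step 3: Pre-drawn schedules.** It remains to obtain $\Omega(\min\{T,dT/M\})$. Let $S=\lceil5M/d\rceil$. If $S>T$, then $dT/M<5$ and Step 2 suffices.

Otherwise, one of $S$ disjoint intervals of length $\lfloor T/S\rfloor$ has $\mathbb Ek\le d/5$, and this does not depend on the instance. Make that interval the only epoch, with $\rho=1/20$. In all other rounds use $\mathcal A_t=\{0\}$ and the same parameter. The variation is zero, and (8) gives regret $\Omega(T/S)$. □

### A.7 Proof of Theorem 3

Group the rounds into $\lfloor T/2\rfloor$ pairs. The first round $t$ of a pair offers $\mathcal A$, and the second offers only $-a_t$. Build epochs of whole pairs as in Step 2 of Appendix A.6, with $\lfloor T/2\rfloor$ in place of $T$.

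A pair's total reward is $\eta_t+\eta_{t+1}$. These totals are independent of the parameters and of the differences $\eta_t-\eta_{t+1}$, so we may condition on all of them.

An evaluation between pairs then reveals nothing. An evaluation inside a pair reveals $\langle a_t,\theta\rangle+N(0,1/2)$, which lowers $\operatorname{tr}P$ by at most $2\rho^4/d^2$.

Let $n$ count the pairs of an epoch and $k$ the evaluations inside them. The proof of (8) applies with the minimum replaced by $2\rho^2\,\mathbb Ek/d^2+1/400$. So the regret is $\Omega(\rho T)$ whenever $2\rho^2\,\mathbb Ek/d^2$ averages at most $1/5$ over the epochs.

If $S=\lfloor T/2\rfloor$, then $k\le1$ and this condition holds. Otherwise $S\ge B/(40\rho)$, and it holds for

$$\rho=\min\Big\{\frac1{20},\ \Big(\frac{d^2B}{400M}\Big)^{1/3}\Big\}.$$

This gives the claimed bound for $B>0$, and the case $B=0$ is trivial. □
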